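# STOCHASTIC SEARCH FOR THE MAXIMUM OF THE PLANAR FREE FIELD: OPTIMAL ERROR LAWS AND MEAN EFFORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let f be the discrete Gaussian free field with zero boundary values on a square of side r with N points, scaled to have variance about log r in the bulk. We determine, as r → ∞, how well an adaptive search can do with s evaluations. The least expected number of evaluations before the maximum is met is N^{3−2√2+o(1)}. With s = r^γ, 0 < γ < 2, the least probability of missing it is r^{−γ²/(2−γ)+o(1)}. When log s ∼ λ√(log r), the optimal error has an explicit limit law, involving the height of a Brownian excursion. When log log r ≪ log s ≪ (log r/log log r)^{1/2}, the least error is (π²+o(1)) log r/(log s)² in probability. One search attains all these bounds. Only evaluations are counted, and the search need not certify its answer.

## 1. INTRODUCTION

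Let a real function f on a finite set D have maximum M. A *search* evaluates f at points X₁, X₂, …, each chosen from the earlier values and from auxiliary randomness independent of f. Put

$$T_s=\max_{i\le s}f(X_i),\qquad S=\min\{s:T_s=M\}.$$

Barankin (1953) asked how large P{T_s = M} can be made. His bounds draw no strength from relations between values of f. In his last section he proposed improving them when D is a planar lattice and neighboring values are known to be close.

We take up that problem for the standard Gaussian model of such a function. Let D = {1,…,r−1}², N = |D|, and f = 0 off D. Give f the density proportional to

$$\exp\Big\{-\frac1{4\pi}\sum_{\text{edges }xy}(f(x)-f(y))^2\Big\}.$$

Probabilities refer to both f and the search. *Our problem is to find the best distributions of S and of M − T_s that any search can produce.*

Write n = log r and L = log s. If e* is the height of a standard Brownian excursion, then (Chung 1976)

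$$\Theta(\lambda):=P\{2e^*\le\lambda\}=\sum_{k\in\mathbb Z}(1-k^2\lambda^2)e^{-k^2\lambda^2/2},\qquad\lambda>0.$$

We set Θ = 0 for λ ≤ 0. The answers are as follows, with extrema taken over all searches and r → ∞.

Uniformly in s ≥ 1,

$$\sup P\{T_s=M\}=\Theta(L/\sqrt n)+O(\log n/\sqrt n).\tag{1.1}$$

If L/√n → λ ∈ (0,∞), p = Θ(λ), and y ≥ 0 is fixed,

$$\inf P\{M-T_s>y\}\to\frac{1-p}{1-p+pe^{2y}}.\tag{1.2}$$

If log n ≪ L ≪ (n/log n)^{1/2}, the least attainable error is, in probability,

$$M-T_s=(\pi^2+o(1))\,n/L^2.\tag{1.3}$$

If L/n → γ ∈ (0,2),

$$\inf P\{T_s<M\}=r^{-\gamma^2/(2-\gamma)+o(1)}.\tag{1.4}$$

Finally,

$$\inf E\,S=r^{6-4\sqrt2+o(1)}=N^{3-2\sqrt2+o(1)}.\tag{1.5}$$

Thus the typical effort is smaller than every power of N, while the mean effort is about N^{0.17}.

The closest published work concerns the line and trees. Odlyzko (1995) and Chassaing, Marckert and Yor (2003) studied search for the maximum of a random walk. Aldous (1992) and Pemantle (2009) studied search on branching random walks; Pemantle's lower bound is of the type exp(cε^{−1/2}) for a loss ε per generation. Addario-Berry and Maillard (2019) found the leading-order threshold for Gaussian trees. From them we borrow two ideas: estimating a coarse value by averaging fine ones, and bounding the steepest ascent that a search can discover. The form of (1.3) is that of Brunet and Derrida (1997), proved for selection on trees by Bérard and Gouéré (2010). Chen (2015) found the excursion in the path of the extreme particle of a branching random walk.

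Sections 2 and 3 prepare the ground. Attainability is Theorem 1, at the end of section 4. Optimality is Theorem 2, at the end of section 5. Section 6 says what remains open.

## 2. THE INFORMATION SCHEME

Throughout, r is large and C, c are positive constants that may change from line to line. We write A ≈ B for |A − B| ≤ C log n. Cited results are given in our normalization.

Let R be a lattice rectangle and δ_R(x) the distance from x to its complement. The free field on R has covariance

$$G_R(x,y)=\log\Big(1+\frac{\delta_R(x)}{1+|x-y|}\Big)+O(1).\tag{2.1}$$

Indeed, G_R(x,y) = E𝔞(ξ−x) − 𝔞(y−x), where ξ is the exit point of simple random walk from y and 𝔞(z) = log(1+|z|) + O(1) is the potential kernel (Lawler and Limic 2010, §§4.4, 4.6). This and G_R ≥ 0 give the lower bound. Comparison with a half-plane gives the upper bound. Put G = G_D and τ_x = G(x,x) ≤ n + C.

Bramson and Zeitouni (2012) proved that EM = 2n − ¾ log n + O(1) and that M − EM is tight. Ding (2013) proved P{M ≤ EM − u} ≤ C exp(−ce^{cu}) for 0 ≤ u ≤ cn^{2/3}. Hence

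$$P\{M<2n-\log n\}=O(1/n),\qquad P\{M<2n-\sqrt n\}\le e^{-n^2}.\tag{2.2}$$

**Grids.** Let m = ⌈log₂ r⌉, ℓ_k = 2^{m−k} and t_k = k log 2, for 0 ≤ k ≤ m. Fix a *shift* σ ∈ ℤ²; all estimates are uniform in σ. The *k-squares* are the sets σ + ℓ_k z + [0,ℓ_k)², z ∈ ℤ². Let Γ_k be the set of x for which some coordinate of x − σ is divisible by ℓ_k.

Let φ_k(x) be the mean of f at the point where simple random walk from x first meets Γ_k ∪ D^c. Put f_k = f − φ_k. Thus φ_m = f.

By the Markov property, the restrictions of f_k to the different k-squares Q are independent of each other and of φ_k. Each is a free field on the rectangle (Q∩D)∖Γ_k. Write G_k for the covariance of f_k. For j ≥ k, the restriction of φ_j − φ_k to Q is a function of f_k on Q.

**Good points.** Let q = ⌈5 log₂ n⌉. Write each coordinate of x − σ modulo 2^m with m binary digits. Call x ∈ D *good* if neither coordinate has q equal consecutive digits. Counting digit strings gives three facts.

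- At most Cr²n^{−4} points are not good. For uniform σ modulo 2^m, a given point fails to be good with probability O(n^{−4}).
- If a k-square inside D has one good point, then at least a fifth of its points are good. (Make the next digit of each coordinate differ from the last fixed digit.)
- A good x has dist(x,Γ_k) ≥ 2^{−q}ℓ_k whenever ℓ_k ≥ 2^q.

By (2.1), a good x therefore satisfies

$$v_k(x):=\operatorname{Var}\varphi_k(x)=\tau_x-G_k(x,x)\approx(t_k-n+\tau_x)_+.\tag{2.3}$$

In particular v_k ≤ t_k + C log n and v_j − v_k ≤ t_j − t_k + C log n for j ≥ k. Call a good point *regular* if also δ_D(x) ≥ r/n⁴. Then τ_x ≈ n and v_k ≈ t_k.

The sequence φ_k(x) may be regarded as a Brownian motion observed at the times v_k. For good x the gaps are O(log n). So, given the observations, the path stays within C log n of its linear interpolation with probability at least ½. We call this fact *interpolation*.

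**Cells and scores.** A *k-cell* is a nonempty set consisting of the good points of one square of level min(k+2q, m). It splits into at most four (k+1)-cells. Choose a representative point in each cell.

If max|f| ≤ n², then φ_j varies by at most 1 on each k-cell, for j ≤ k. To see this, extend φ_j by odd reflection in the sides of [0,r]². It is then harmonic in the disc of radius dist(x,Γ_j) about x. The gradient estimate for harmonic functions (Lawler and Limic, §6.3) bounds the variation by C2^{−q}n².

The *score* of a k-cell is the average of f over ⌈n⁸⌉ independent random walks from its representative, stopped on Γ_k ∪ D^c. Scoring evaluates f only on Γ_k. Scoring an m-cell evaluates its single point.

Imagine all the walks drawn in advance. Let Ω be the event that max|f| ≤ n² and that every score of every level k is within 1 of φ_k at the representative. Gaussian tails and Hoeffding's inequality give P(Ω^c) ≤ e^{−n²}.

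**Beams.** A *beam of width b* starts from one k-cell, or from all the 0-cells. At each level it scores the children of the retained cells and retains the b best. It uses at most n^C b evaluations. On Ω the following holds.

(2.4) *A good point x of a starting cell stays retained as long as, at each level i, at most b of the i-cells descended from the starting cells have a representative y with φ_i(y) ≥ φ_i(x) − 3.*

A k-square Q holds at most n^C e^{2(t_i−t_k)} i-cells, for i ≥ k. Chernoff's bound with exponent 2 and (2.3) give, for every real w,

$$E\,\#\{i\text{-cells in }Q:(\varphi_i-\varphi_k)(y)\ge2(t_i-t_k)-w\}\le n^Ce^{2w},\tag{2.5}$$

where y is the representative. The same bound holds for the number of all i-cells with φ_i(y) ≥ 2t_i − w.

**Tilting.** Let P_x have density e^{2f(x)−2τ_x} with respect to P. It shifts each jointly Gaussian variable ξ by 2Cov(ξ,f(x)) and preserves covariances. For any event A,

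$$P\{f(x)\ge2n-u,\ A\}\le e^{2\tau_x-4n+2u}P_x(A)\le Cr^{-2}e^{2u}P_x(A).\tag{2.6}$$

Call x *high* if f(x) ≥ 2n − log n. By (2.2), (2.5) and (2.6), outside an event of probability O(1/n):

(2.7) *The maximizer x\* is high, every high point is regular, M ≤ 2n + log n, and φ_k(x) ≤ 2t_k + C log n for all k and all good x.*

## 3. THE DEPTH OF A HIGH POINT

Define the *depth* of x by

$$\Delta(x)=\max_k\,(2t_k-\varphi_k(x)).$$

It will turn out that s evaluations reach the high points of depth up to about L/2, and no others. So we need the law of the depth. We use an exact lattice version of the circle-average decomposition; compare the concentric decomposition of Biskup and Louidor (2018).

**A radial decomposition.** Let k₀ = ⌈log₂ n⌉. In this section "rectangle" means one of the rectangles of level k₀. Fix x in a rectangle R. Put g(y) = G_{k₀}(x,y), which vanishes off R, and τ = g(x). We claim that on an enlarged probability space

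$$f_{k_0}(y)=W(g(y))+\psi(y),\qquad y\in R,\tag{3.1}$$

where W is a Brownian motion on [0,τ] and ψ is an independent centered Gaussian field.

It suffices to show that G_R(y,z) − min(g(y),g(z)) is nonnegative definite. Let ℰ(u) = (2π)^{−1}Σ_{edges}(∇u)² for u vanishing off R, so that ℰ(g,u) = u(x).

Take u = 1{g > t} with 0 < t < τ. This shows that (2π)^{−1}Σ|∇g| = 1, the sum being over the edges on which g crosses the level t. Schwarz's inequality on each edge then gives ℰ(F∘g) ≤ ∫₀^τ F′² whenever F(0) = 0.

Given coefficients c_y, take F(t) = Σc_y min(t,g(y)). Then

$$V:=\sum c_yc_z\min(g(y),g(z))=\int_0^\tau F'^2=\sum c_yF(g(y))=\mathcal E(G_Rc,F\circ g)\le(c\cdot G_Rc)^{1/2}V^{1/2}.$$

This proves the claim. Note that ψ(x) = 0.

We construct (W,ψ) for every x, keeping different rectangles independent of each other and of φ_{k₀}. The process

$$B(t)=(t/\tau)W(\tau)-W(t)$$

is a Brownian bridge independent of W(τ), ψ and φ_{k₀}. By (3.1), x maximizes f on R exactly when, for all y ∈ R,

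$$B(g(y))\ge z(y):=\psi(y)+\varphi_{k_0}(y)-\varphi_{k_0}(x)-(1-g(y)/\tau)W(\tau).\tag{3.2}$$

**Estimates.** Let x be regular, and write d(y) = log(1+|x−y|). By (2.1), both g(y) and G(x,y) are ≈ n − d(y) throughout [0,r]². Also Cov(W(t),f(y)) = min(t,g(y)).

The variable φ_k(x) is an average of f over points within 2ℓ_k of x. Hence Cov(φ_k(x),W(t_k∧τ)) ≈ t_k. It follows that φ_k(x) − W(t_k∧τ) has variance O(log n), and covariance O(log n) with f(x). The same is true of φ_{k₀}(x).

Next, f(y) − W(g(y)) has variance τ_y − g(y) ≤ d(y) + C log n, and covariance O(log n) with f(x). So under P or P_x it exceeds 2d(y) + C′ log n with probability at most n^{C−2C′}(1+|x−y|)^{−2}. These probabilities can be summed over y.

Thus, with a large constant, the following hold with P_x-probability at least 1 − n^{−3}:

$$\varphi_{k_0}(x)\approx0,\qquad\varphi_k(x)\approx W(t_k\wedge\tau)\quad\text{for all }k,$$

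$$f(y)\le W(g(y))+2d(y)+C\log n\quad\text{for all }y\in D,\tag{3.3}$$

and W oscillates by at most C log n between consecutive times of the set {t_k∧τ} ∪ {τ}. The inequality (3.3) holds with the same probability under P.

By (2.6), outside an event of probability O(1/n) these statements hold at every regular high point. Combine them with (2.7). At each high point we get W(τ) ≈ 2τ and B(t_k∧τ) ≈ 2t_k − φ_k(x). Consequently, with κ = C log n,

$$|\max B-\Delta(x)|\le\kappa,\qquad\min B\ge-\kappa,\qquad\max_{y\in R}z(y)\le\kappa.\tag{3.4}$$

The last inequality uses (3.3) and (1 − g(y)/τ)W(τ) ≈ 2d(y).

**Conditioning.** Let x_R be the maximizer of f on R. Let H_R be the maximum of the bridge attached to x_R. Let 𝒢 be generated by φ_{k₀} and, for every R, by x_R, its ψ, its W(τ), and the indicator of {min B ≥ −κ}. Then 𝒢 determines M and every f(x_R). Given 𝒢, the H_R are independent.

Consider an R with x_R regular, indicator 1, and max z ≤ κ. Given 𝒢, its B is a bridge conditioned to stay above −κ and to satisfy the finitely many constraints (3.2). This is a barrier lying between −κ and κ.

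A bridge conditioned to stay above a barrier increases stochastically with the barrier and with the endpoints (Corwin and Hammond 2014, Lemmas 2.6 and 2.7). Compare B with the bridges that have constant barrier ±κ and both endpoints at ±κ + ε. As ε → 0 these converge to ±κ plus an excursion (Durrett, Iglehart and Miller 1977).

So H_R lies stochastically between √τ e\* − κ and √τ e\* + κ. Since Θ′(λ) and λΘ′(λ) are bounded, uniformly in u,

$$P\{2H_R\le u\mid\mathcal G\}=\Theta(u/\sqrt n)+O(\log n/\sqrt n).\tag{3.5}$$

For fixed y > 0 we use two further published results.

- For some c > 0, the probability that two points at distance between ρ and r/ρ both have values above EM − c log log ρ tends to 0, as r → ∞ and then ρ → ∞ (Ding and Zeitouni 2014).
- If ρ_r → ∞ and ρ_r = o(r), the values f(x) − EM, at points that are maximal within distance ρ_r, converge along subsequences to a Poisson process of intensity Ze^{−2u}du, with a random Z ∈ (0,∞) (Biskup and Louidor 2016). Subsequences enter only because we center at EM; they affect only Z.

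Rectangles have diameter at most 3r/n, and regular points are farther than n from Γ_{k₀}. So, with probability tending to 1, every point with value at least M − y is within n/2 of the x_R of its rectangle. Among such points, the x_R are exactly those that are maximal within distance n.

Therefore K = #{R : f(x_R) ≥ M − y} converges in law to the number of Poisson points within y of the largest one. The intensity mass above the largest point is a standard exponential variable ξ. Given ξ, the limit of K − 1 is Poisson with mean ξ(e^{2y} − 1). Hence

$$E(1-p)^K\to\frac{1-p}{1+p(e^{2y}-1)}.$$

Together with (3.4), (3.5) and conditional independence, this proves the following.

**PROPOSITION.** *For any shift, uniformly in u,*

$$P\{2\Delta(x^*)\le u\}=\Theta(u/\sqrt n)+O(\log n/\sqrt n).$$

*If u/√n → λ ∈ (0,∞) and y ≥ 0 is fixed, the probability that no R has both f(x_R) ≥ M − y and 2Δ(x_R) ≤ u tends to the right side of (1.2). With probability tending to 1, every point with value at least M − y is high, regular, and within n of the x_R of its rectangle.*

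## 4. SUFFICIENT NUMBERS OF EVALUATIONS

We use two designs. The *wide design* draws ⌈n²⌉ independent uniform shifts. For each it runs a beam of width b = ⌊s/n^C⌋ from all the 0-cells, with C so large that at most s evaluations are used. The *staged design* is described in (c).

**(a) The bounds (1.1) and (1.2).** If b = 0 then L = O(log n), and there is nothing to prove. Otherwise consider the first shift, and put w = L/2 − C′ log n with C′ large.

By (2.5), the expected number of cells, of all levels i, with φ_i(y) ≥ 2t_i − w − 3 is at most b/n. By (2.4), outside an event of probability O(1/n), every good point of depth at most w is evaluated. The Proposition now shows that the wide design attains (1.1) and (1.2).

**(b) The bound (1.4).** Let L/n → γ ∈ (0,2). Put β = 2 − γ, fix 1 < ν < 4/β², and put μ = βν. Constants here may depend on γ and ν. Define

$$Z_k=\sum_{k\text{-cells}}e^{\beta\varphi_k(y)}.$$

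We first show that

$$EZ_k^\nu\le n^Ce^{\nu(2+\beta^2/2)t_k}.\tag{4.1}$$

Suppose two representatives first lie in different squares at level i ≤ k. Their values of φ_k then have the same covariance as their values of φ_i, which is at most t_i + C log n. In a common k-square the covariance is at most t_k + C log n.

So the covariance is dominated entrywise by that of ζ + Σ(Q). Here ζ is one normal variable of variance C log n. The variable Σ(Q), for the k-square Q, is the sum of independent N(0, log 2) variables attached to the squares of levels 1,…,k containing Q.

Kahane's inequality (1985) says that E(Σ_i e^{ξ_i − ½Var ξ_i})^ν increases when the covariance of the centered Gaussian vector ξ increases entrywise. By Kahane and Peyrière (1976), a fourfold cascade with mean-one weight V is bounded in L^ν if EV^ν < 4^{ν−1}. For the cascade 4^{−k}Σ_Q e^{βΣ(Q)−β²t_k/2}, this condition is ν < 4/β². Since each k-square has at most n^C cells, (4.1) follows.

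The maximizer is good for at least one of the shifts, except with probability e^{−n²}. Suppose it is missed, that Ω holds for that shift, and that M ≥ 2n − √n. By (2.4), there are a level k and a good x with

$$f(x)\ge2n-\sqrt n,\qquad Z_k\ge be^{\beta(\varphi_k(x)-3)}.$$

We use the device of Gallager's bound, as in Arıkan (1996). The indicator of these two inequalities is at most

$$e^{\mu(f(x)-2n+\sqrt n)}\big(e^{3\beta-\beta\varphi_k(x)}Z_k/b\big)^{\nu-1}=r^{o(1)}b^{1-\nu}e^{-2\mu n}\,e^{\mu f_k(x)}\,e^{\beta\varphi_k(x)}Z_k^{\nu-1}.$$

Of Ω we keep only the consequence that φ_k varies by at most 1 on k-cells. This event is independent of f_k, and on it Σ_x e^{βφ_k(x)} ≤ e^βℓ_k²Z_k. Also Ee^{μf_k(x)} ≤ Ce^{μ²(n−t_k)/2}.

Summing over x and using (4.1), we bound the probability at level k by

$$r^{o(1)}\exp\Big\{\Big[\tfrac12(\mu-2)^2-\gamma(\nu-1)\Big]n+\Big[\nu(2+\tfrac12\beta^2)-2-\tfrac12\mu^2\Big]t_k\Big\}.$$

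As ν → 4/β², the second bracket tends to 0 and the first to −γ²/(2−γ). Sum over levels and shifts, and use (2.2). The wide design attains (1.4).

**(c) The bound (1.3).** Let log n ≪ L ≪ (n/log n)^{1/2}, and take σ = 0. Put

$$\eta=(\log n/L)^{1/4},\qquad w=(1-\eta)L/2,\qquad a=\pi^2/(4w^2),\qquad\Lambda=L^{5/2}(\log n)^{1/2}.$$

Then Λ ≤ w³, log n ≪ aΛ ≪ ηL, and log n ≪ an. The following assertion is proved by a second moment in a strip, a method familiar for branching random walks (Gantert, Hu and Shi 2011).

*Let Q ⊂ D be a k-square with a good point. Let j > k and U = t_j − t_k ≤ Λ. With probability at least n^{−C}, some good x ∈ Q satisfies*

$$\begin{aligned}(\varphi_i-\varphi_k)(x)&\ge2(t_i-t_k)-aU-w-C\log n\qquad(k\le i\le j),\\(\varphi_j-\varphi_k)(x)&\ge(2-a)U-C\log n.\end{aligned}\tag{4.2}$$

Choose one good point in each j-square of Q that has one. This gives at least e^{2U}/5 points. For each, u_i := v_i − v_k ≈ t_i − t_k by (2.3), because Q ⊂ D. Put θ = 2 − a and

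$$Y_i=\theta u_i-(\varphi_i-\varphi_k)(x).$$

Let A_x be the event that −1 < Y_i < w for k ≤ i ≤ j and that Y_j < 1. It implies (4.2).

Tilt the increments after level i by θ(φ_j − φ_i)(x). They become those of a Brownian motion observed during a time u = u_j − u_i. The original law has density exp{θ(Y_j − Y_i) − θ²u/2} with respect to the tilted one. Note that θ²/2 + 2a = 2 + a²/2 and a²U = O(1).

Brownian motion killed outside (0,w) has lowest eigenvalue 2a. By its spectral expansion, from some starting point in (0,1) it survives for time u and ends in (0,1) with probability at least cw^{−3}e^{−2au}. Translating this starting point to 0, and taking i = k, we get

$$P(A_x)\ge n^{-C}e^{-2U}.$$

In the other direction, start from any Y_i ∈ (−1,w). By interpolation, the tilted probability of staying in (−1,w) is at most

$$C\exp\{-\pi^2u/[2(w+C\log n)^2]\}\le n^Ce^{-2au},$$

since U ≤ w³. On A_x we have Y_j − Y_i < 2. So the original probability of completing A_x from level i is at most n^C e^{−2(t_j−t_i)}.

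Suppose x and x′ first lie in different squares at level i. The increments at x′ after level i are independent of A_x and of the value of Y_i at x′. Hence

$$P(A_x\cap A_{x'})\le P(A_x)\,n^Ce^{-2(t_j-t_i)}.$$

For each x there are at most 4e^{2(t_j−t_i)} such x′. So the number Z of events A_x that occur satisfies EZ ≥ n^{−C} and EZ² ≤ n^C EZ. Schwarz's inequality proves the assertion.

Now divide the levels into J ≤ C(1 + n/Λ) consecutive stages, with durations between min(Λ,n)/3 and Λ. Begin with a 0-cell whose square lies in D. A stage from level k to level j runs a beam of width b = ⌊s^{1−η/2}⌋ from the current k-cell 𝔠. It passes on the j-cell 𝔠′ of highest score. This is the staged design, and it uses at most s evaluations.

All evaluations before the stage lie on Γ_k. So 𝔠 is independent of f_k, and we may treat it as fixed.

Choose k′ = k + O(log n) so that the square of 𝔠 contains n^{C+1} k′-squares with good points, where C is the constant of the assertion. Apply the assertion in these squares independently. Except with probability e^{−n}, we obtain a point x satisfying (4.2) from level k′ to level j.

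Choose x as a function of f_{k′}. Given x, the variables (φ_i − φ_k)(x), for k ≤ i ≤ k′, are centered Gaussian with variance O(log n). Except with probability n^{−2}, they all exceed −C log n. Then x satisfies (4.2) from level k, with a larger constant.

On Ω, φ_k varies by at most 1 on 𝔠. By (2.5), the competitors of x in (2.4) lie in a set of cells of expected size at most n^C e^{2w+2aΛ} ≤ b/n². Thus, except with probability O(n^{−2}), the point x is retained and

$$\min_{\mathfrak c'}\varphi_j\ge\min_{\mathfrak c}\varphi_k+(2-a)(t_j-t_k)-C\log n.$$

Here φ₀ = 0 and φ_m = f. Adding over the stages, we get, with probability tending to 1,

$$T_s\ge(2-a)n-CJ\log n=2n-(1+o(1))an.$$

By (2.7), the staged design attains (1.3).

**(d) One search for all s.** Run both designs for the budgets 2, 4, 8, …, cutting each off at its budget. Skip a design when its parameters are undefined. Once the budget exceeds N, evaluate all of D. This changes s by a bounded factor, which affects none of the bounds, and it ensures S ≤ Cr².

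In ES = Σ_s P{S > s}, divide the exponents 0 ≤ γ ≤ 2 into finitely many short intervals and apply (b) at their positive left endpoints. We obtain ES ≤ r^{χ+o(1)}, where

$$\chi=\max_{0<\gamma<2}\Big(\gamma-\frac{\gamma^2}{2-\gamma}\Big)=6-4\sqrt2.$$

The maximum is at γ = 2 − √2. We have proved the following.

**THEOREM 1.** *For the free field of section 1 there is a search, depending only on r, that attains the right sides of (1.1), (1.2), (1.4) and (1.5), in the ranges stated there. If log n ≪ L ≪ (n/log n)^{1/2}, the same search satisfies, for every ε > 0,*

$$P\{M-T_s>(\pi^2+\varepsilon)n/L^2\}\to0.$$

## 5. NECESSARY NUMBERS OF EVALUATIONS

Now consider an arbitrary search with s evaluations. The shift is ours to choose, and the search need not know it.

Call a k-square Q *visited* if some X_i, i ≤ s, lies in (Q∩D)∖Γ_k. Until its first visit the search sees only values that are independent of f_k on Q. Hence *the event that Q is visited is independent of f_k on Q*. At most s squares of each level are visited.

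Call Q *exceptional* if, for some j ≥ k, the representative y of some j-cell in Q has

$$(\varphi_j-\varphi_k)(y)\ge2(t_j-t_k)+L/2+C'\log n.$$

This event depends only on f_k on Q. By (2.5), its probability is at most 1/(sn²) for large C′. So the expected number of visited exceptional squares, of all levels, is O(1/n).

Passing from representatives to their cells, we find that outside an event of probability O(1/n), every evaluated good point satisfies

$$(\varphi_j-\varphi_k)(x)\le2(t_j-t_k)+L/2+C\log n\qquad(0\le k\le j\le m).\tag{5.1}$$

If x ∈ Γ_k, the left side is zero and no visit is needed.

**(a) The bounds (1.1) and (1.2).** Take j = m in (5.1). Every evaluated good high point has 2Δ(x) ≤ L + C log n. The Proposition gives the upper bound in (1.1).

For (1.2), enlarge the search so that it also evaluates all points within n of each X_i. This adds O(log n) to L. By the Proposition, outside an event of vanishing probability, T_s ≥ M − y implies that the enlarged search evaluates some high x_R with f(x_R) ≥ M − y. That point has 2Δ(x_R) ≤ L + C log n. The Proposition gives the lower bound in (1.2).

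**(b) The bound (1.3).** Let log n ≪ L ≪ (n/log n)^{1/2}. Fix 0 < η < ¼ and put ρ = (1−3η)π²n/L², so that log n ≪ ρ ≪ n.

Choose σ uniformly, independently of everything else. Then the best evaluated point is good with probability tending to 1. It suffices to prove the following for each fixed σ: *the expected number of good points satisfying (5.1) and f(x) ≥ 2n − ρ tends to 0.*

By (2.6), the points with τ_x ≤ n − 2ρ contribute at most e^{−2ρ}. For the others, let k₁ be the first level with t_{k₁} ≥ 2ρ. By (2.3),

$$v_{k_1}\le3\rho,\qquad U:=\tau_x-v_{k_1}=(1-o(1))n,\qquad v_j-v_k\approx t_j-t_k\quad(k_1\le k\le j).$$

Under P_x, the variables 2v_k − φ_k(x) are the values at the times v_k of a standard Brownian motion Y. The condition f(x) ≥ 2n − ρ gives Y(τ_x) ≤ ρ + C.

By (5.1), the observed values of Y after time v_{k₁} never fall by more than L/2 + C log n. By interpolation, at the cost of a factor 2 in probability, we may require that the whole path never falls by more than w = L/2 + C′ log n during [v_{k₁}, τ_x]. Call this event A.

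Put Ŷ(u) = Y(v_{k₁}+u) − Y(v_{k₁}). Let Y\* be its running maximum and V = Y\* − Ŷ. Put

$$\omega=(1-\eta)\pi/w,\qquad\varepsilon=\omega\tan(\omega w/2)=O_\eta(1/w).$$

By Itô's formula,

$$\cos\big(\omega(V_u-w/2)\big)\exp\{\omega^2u/2-\varepsilon Y^*_u\}$$

is a positive martingale until V reaches w; the choice of ε cancels the dY\* term. On [0,w] the cosine is smallest at V = 0. Therefore

$$E_x[e^{-\varepsilon Y^*_U};A]\le e^{-\omega^2U/2}.$$

On A we have Ŷ(U) ≥ Y\*_U − w. Since Y(v_{k₁}) is independent of Ŷ,

$$P_x\{A,\ Y(\tau_x)\le\rho+C\}\le\exp\{\varepsilon(\rho+C)+\tfrac32\varepsilon^2\rho+\varepsilon w-\omega^2U/2\}.$$

The first three terms of the exponent are o(ρ). By (2.6), the expected number in question is at most

$$e^{-2\rho}+C\exp\Big\{\frac{2\pi^2n}{L^2}\big[(1-3\eta)-(1-\eta)^2+o(1)\big]\Big\},$$

which tends to 0. So T_s < 2n − ρ with probability tending to 1. By (2.2), M − T_s ≥ ρ − log n with probability tending to 1.

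**(c) The bound (1.4).** Let L/n → γ ∈ (0,2), take σ = 0, and fix γ′ ∈ (γ,2). We plant a maximum in a square that the search is unlikely to visit. For small ε > 0 put

$$\beta=2-\gamma',\qquad\theta=\frac2{2+\beta},\qquad\mu=\frac4\beta+\frac{2\varepsilon}{1-\theta}.$$

Then

$$\beta\theta+\mu(1-\theta)=2+2\varepsilon,\qquad(2-\beta^2/2)\theta=\gamma'.\tag{5.2}$$

Choose k with t := t_k = θn + O(1). For regular x let V_x = βφ_k(x) + μf_k(x), so that

$$\operatorname{Var}V_x=\beta^2t+\mu^2(n-t)+O(\log n).$$

Let P̂_x have density exp{V_x − ½Var V_x}. Under it,

$$f(y)=\tilde f(y)+\beta G(x,y)+(\mu-\beta)G_k(x,y),$$

where f̃ has the original law. With d = log(1+|x−y|), formula (2.1) gives G(x,y) ≈ n − d and G_k(x,y) ≈ (n−t−d)₊.

Apply (3.3) to f̃, noting that max|W| = o(n) in probability. With P̂_x-probability tending to 1, uniformly in x, we have f(x) = (2+2ε)n + o(n) and, for all y,

$$f(y)\le2d+\beta(n-d)+(\mu-\beta)(n-t-d)_++o(n).$$

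The main term starts at (2+2ε)n + O(1) and falls with slope −(μ−2) until d = n − t. It then rises, but only to 2n + O(1). So all points with value at least (2+ε)n lie within r^{Cε} of x, where C depends on γ′. For small ε, this neighborhood lies inside the level-k rectangle of x.

Let F_x be the event that all three of the following hold:

- f(x) ≥ (2+ε)n;
- all points with value at least (2+ε)n lie within r^{Cε} of x;
- the k-square Q_x containing x is not visited.

Each F_x implies T_s < M. At most Cr^{2Cε} of these events can occur together.

The pair consisting of φ_k(x) and the visit event is independent of f_k on Q_x. So the factor involving f_k(x) integrates out of the density, and

$$\hat P_x\{Q_x\text{ visited},\ \varphi_k(x)\le\beta t+n^{2/3}\}\le e^{\beta^2t/2+o(n)}P\{Q_x\text{ visited}\}.$$

By (5.2), the sum over x is at most

$$e^{\beta^2t/2+o(n)}\ell_k^2s=r^{2+\gamma-\gamma'+o(1)}=o(r^2).$$

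Under P̂_x, the inequalities φ_k(x) ≤ βt + n^{2/3} and V_x ≤ Var V_x + n^{2/3} hold with probability tending to 1. Hence the average over regular x of P̂_x{F_x, V_x ≤ Var V_x + n^{2/3}} tends to 1. Undoing the tilt,

$$P\{T_s<M\}\ge cr^{-2C\varepsilon}\sum_xP(F_x)\ge r^{\,2-\beta^2\theta/2-\mu^2(1-\theta)/2-2C\varepsilon-o(1)}.$$

At ε = 0 the exponent equals −γ′²/(2−γ′). Let ε → 0 and then γ′ → γ. This is the lower bound in (1.4).

Finally, ES ≥ sP{T_s < M}. Taking γ = 2 − √2 gives the lower bound in (1.5). All our estimates are uniform over searches, so we have proved the following.

**THEOREM 2.** *For the free field of section 1, no search improves on the right sides of (1.1), (1.2), (1.4) or (1.5), in the ranges stated there. If log n ≪ L ≪ (n/log n)^{1/2}, then for every ε > 0, uniformly over searches,*

$$P\{M-T_s<(\pi^2-\varepsilon)n/L^2\}\to0.$$

*Together with Theorem 1, this establishes (1.1)–(1.5).*

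## 6. CONCERNING SHARPENING OF THE RESULTS

The three ranges of s fit together. The limit law in (1.2) has mean ½ log(1/Θ(λ)). As λ → 0 this is asymptotic to π²/λ², in agreement with (1.3). As λ → ∞ we have log(1 − Θ(λ)) ∼ −λ²/2, in agreement with (1.4) for small γ.

We have not proved (1.3) between L ≍ (n/log n)^{1/2} and L ≪ √n, where our errors of order log n are too coarse. Nor do we find the optimal error when s is at most a power of n, or the factors r^{o(1)} in (1.4) and (1.5).

Our proofs use the Gaussian law. Barankin's own example imposes a hard bound on the differences of neighboring values. A recent preprint (OpenAI 2026) shows that uniformly random real Lipschitz functions on the triangular lattice converge to the free field. This suggests that the same laws, suitably scaled, govern search in that class. Convergence as a random distribution does not supply the estimates used here, and we leave that extension as a conjecture.
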